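\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\LL}{\mathbb L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The number of auxiliary problems needed in linear-quadratic control of mean-field BSDEs with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
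\maketitle

\begin{abstract}
The extended Lagrange multiplier method reduces linear-quadratic control of a mean-field backward stochastic differential equation to a family of auxiliary problems without mean-field terms. We determine how many of them must be solved when the coefficients are bounded and random and the weights satisfy the usual positivity conditions. In our model, a method knows the one-time distributions of the coefficients and of the Riccati solution, and each auxiliary problem returns the expectations that enter the optimality conditions. The worst-case number needed to come within $\varepsilon$ of the optimal cost is asymptotic to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. It is asymptotic to half of this when the mean of the martingale integrand does not appear in the problem. The upper bounds need no regularity of the coefficients. The lower bounds hold for adaptive randomized methods, already for a scalar state and one random coefficient of arbitrarily small size. With deterministic coefficients, one auxiliary problem suffices in the same model.
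\end{abstract}

\noindent{\bf Keywords}: extended Lagrange multiplier method, mean-field control, random coefficients, oracle complexity, superlinear convergence.

\noindent{\bf AMS Subject Classification}: 49N10, 60H10, 93E20, 65Y20.

\section{Introduction}

Fix $T>0$, a one-dimensional Brownian motion $W$ on a complete probability space, and its augmented filtration $\FF=\{\cF_t\}$. The state $(Y,Z)$ takes values in $\RR^n\times\RR^n$ and solves the mean-field backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
dY&=\{AY+\bar A\,\E Y+Bu+\bar B\,\E u+CZ+\bar C\,\E Z\}\,ds+Z\,dW,\\
Y(T)&=\xi .
\end{aligned}\right.
\end{equation}
Here $\xi$ is square integrable and $\cF_T$-measurable. The control $u$ is an $\RR^m$-valued, progressively measurable, square integrable process, and its cost is
\begin{equation}\label{cost}
\begin{aligned}
J(u)=\ip{GY(0)}{Y(0)}+\E\int_0^T\big[&\ip{QY}{Y}+\ip{RZ}{Z}+\ip{Nu}{u}+\ip{\bar Q\,\E Y}{\E Y}\\
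&+\ip{\bar R\,\E Z}{\E Z}+\ip{\bar N\,\E u}{\E u}\big]\,ds .
\end{aligned}
\end{equation}
All coefficients other than $G$ may be random processes.

\medskip
\textbf{Problem (MF-BSLQ).} Find a control $u^*$ that attains $J^*=\inf_uJ(u)$.
\medskip

Linear-quadratic control of BSDEs goes back to Lim and Zhou \cite{LZ}. Li, Sun and Xiong \cite{LSX} solved the mean-field problem with deterministic coefficients by means of Riccati equations. Sun and Wang \cite{SW} treated random coefficients without mean-field terms. When both features are present, the adjoint equation contains expectations of products, and the equations for the means are no longer closed.

Xiong and Xu \cite{XX} introduced the extended Lagrange multiplier method to deal with this for forward equations. Xiong, Xu and Yang \cite{XXY} developed it for Problem (MF-BSLQ). They freeze $(\E Y,\E Z,\E u)$ at a deterministic function $\eta$ and attach a deterministic multiplier $\lambda$. Each pair $(\eta,\lambda)$ gives an \emph{auxiliary problem}, which has no mean-field terms and is decoupled by a stochastic Riccati equation. The correct pair is characterized by operator equations, and each evaluation of the operators in the multiplier equation amounts to solving an auxiliary problem. Later work with random coefficients treats Stackelberg games \cite{YXW}, terminal mean-field costs \cite{SXZ}, conditional means \cite{HFG} and operator Riccati equations \cite{Op}.

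In this paper we ask how explicit the reduction of \cite{XXY} can be made.

\medskip
\textbf{Problem (C).} How many auxiliary problems must be solved to find a control with $J(u)\le J^*+\varepsilon$?
\medskip

Standard iterations for a well-conditioned linear equation give $O(\log(1/\varepsilon))$. We know of no better bound for Problem (MF-BSLQ), and of no lower bound.

Our contribution is the asymptotically exact answer, under the assumptions of \cite{XXY} and in the model of Section \ref{sec3}. There a method sees the problem through one-time distributions and through the expectations returned by the auxiliary problems. After $k$ auxiliary problems, the least possible worst-case excess cost lies between
\[
(c/k)^{\nu k}\quad\text{and}\quad (K/k)^{\nu k}.
\]
Here $\nu=1$ for the full problem, and $\nu=2$ when $\E Z$ is absent from \eqref{state} and \eqref{cost}. The presence of $\E Z$ therefore doubles the required number asymptotically. The exponent $\nu$ is also attained on problems that do not depend on $k$. For deterministic methods, the lower bound persists if $k$ counts rounds, each containing any finite number of auxiliary problems. In particular, evaluating the operators of the multiplier equation on a basis chosen in advance does not converge uniformly over the class.

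Several tools come from elsewhere. The upper bound uses the minimal residual method of Saad and Schultz \cite{SS}, with a singular value estimate of the kind due to Winther \cite{Wi} and Moret \cite{Mo}. The lower bounds use the conditioning of a Gaussian matrix on adaptive products, as in \cite{SER,BHSW}, the adversary argument of Nemirovsky \cite{Ne}, and a sine transform of covariances as in Krivine \cite{Kr}. What we add is the singular value decay for Problem (MF-BSLQ), a realization of matrices at the matching scale by a coefficient with values $0,\pm\rho$, and a randomized lower bound in the superlinear regime.

Section \ref{sec2} contains the assumptions and the facts we need about auxiliary problems. The results are stated in Section \ref{sec3}. Section \ref{sec4} proves the upper bound. Section \ref{sec5} studies a matrix problem, from which Section \ref{sec6} deduces the lower bounds.

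\section{Preliminaries}\label{sec2}

Matrices carry the operator norm. We use the following spaces.
\begin{itemize}
\item $L^2_\FF$: progressively measurable processes with $\E\int_0^T|\phi|^2ds<\infty$.
\item $L^{2,c}_\FF$: continuous adapted processes with $\E\sup_s|\phi(s)|^2<\infty$.
\item $\LL^2=L^2(0,T;\RR^{2n+m})$, whose elements are deterministic.
\end{itemize}
The singular values of a compact operator $\cA$ are $s_1(\cA)\ge s_2(\cA)\ge\cdots$. Suppose that $\cA$ maps a separable Hilbert space into $L^2(0,T;\RR^p)$ and has the form $(\cA q)(s)=\cA_sq$. Summing over an orthonormal basis bounds its Hilbert--Schmidt norm:
\begin{equation}\label{HS}
\|\cA\|_{\rm HS}^2\le p\int_0^T\|\cA_s\|^2\,ds .
\end{equation}

Fix $n,m\ge1$ and $0<\delta\le1\le L$. Our assumptions are those of \cite{XXY}.
\begin{itemize}
\item[\bf(H1)] $A,\bar A,B,\bar B,C,\bar C$ are progressively measurable and bounded by $L$.
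\item[\bf(H2)] The constant matrix $G$ and the progressively measurable processes $Q,\bar Q,R,\bar R,N,\bar N$ are symmetric, positive semidefinite and bounded by $L$. Also $N\ge\delta I$ and $R\ge\delta I$.
\end{itemize}
Let $\cC_1$ be the class of problems with (H1), (H2) and $\E|\xi|^2\le1$. Let $\cC_2\subset\cC_1$ consist of those with $\bar C=0$ and $\bar R=0$. The positive constants $K$ and $c$ depend only on $n,m,T,\delta,L$ and may change from line to line.

Write $\Theta=(Y,Z,u)$. For data $f$ and $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ in $L^2_\FF$, consider the system
\begin{equation}\label{aux}
\left\{\begin{aligned}
dY&=(AY+Bu+CZ+f)\,ds+Z\,dW,\\
dX&=(-A^\top X+QY+\lambda_1)\,ds+(-C^\top X+RZ+\lambda_2)\,dW,\\
Nu&=B^\top X-\lambda_3,\qquad Y(T)=\xi,\qquad X(0)=GY(0).
\end{aligned}\right.
\end{equation}

\begin{lemma}\label{lem:aux}
Under (H1) and (H2), system \eqref{aux} has a unique solution with $X,Y\in L^{2,c}_\FF$ and $Z,u\in L^2_\FF$. Its norm in these spaces is at most $K(\|\xi\|+\|f\|+\|\lambda\|)$. For two sets of data, the expression
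\begin{equation}\label{recip}
\E\ip{X(T)}{\xi'}+\E\int_0^T\big[\ip{\Theta}{\lambda'}-\ip{X}{f'}\big]ds
\end{equation}
is unchanged when primed and unprimed quantities are exchanged.
\end{lemma}

\begin{proof}
Let $J_0$ be the cost \eqref{cost} without its barred terms. Minimize $J_0+2\E\int_0^T\ip{\lambda}{\Theta}ds$ subject to the backward equation in \eqref{aux}. This is a continuous quadratic functional whose quadratic part is at least $\delta\|u\|^2$. By It\^o's formula its gradient is $2(Nu+\lambda_3-B^\top X)$. Existence, uniqueness and the bound now follow from the standard estimates for linear SDEs and BSDEs.

It\^o's formula for $\ip X{Y'}$ gives
\begin{align*}
&\E\ip{X(T)}{\xi'}-\E\int_0^T\big[\ip{\lambda}{\Theta'}+\ip X{f'}\big]ds\\
&\qquad=\ip{GY(0)}{Y'(0)}+\E\int_0^T\big[\ip{QY}{Y'}+\ip{RZ}{Z'}+\ip{Nu}{u'}\big]ds .
\end{align*}
The right side is symmetric, which proves the last assertion.
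\end{proof}

With $\Psi=\Phi+\Sigma C^\top$, the Riccati equation of \cite{SW,XXY} can be written as
\begin{equation}\label{ric}
\begin{aligned}
d\Sigma=\{&A\Sigma+\Sigma A^\top+\Sigma Q\Sigma-BN^{-1}B^\top-C\Psi-\Phi C^\top\\
&+\Psi^\top(R^{-1}+\Sigma)^{-1}\Psi\}\,ds-\Phi\,dW,\qquad\Sigma(T)=0 .
\end{aligned}
\end{equation}
It is also the Riccati equation of the forward problem with state
\[
dX=(-A^\top X+Q^{1/2}v_1)\,ds+(-C^\top X+v_2)\,dW
\]
and running cost $\ip{BN^{-1}B^\top X}{X}+|v_1|^2+\ip{R^{-1}v_2}{v_2}$. For this problem, Tang \cite[Theorems 4.3 and 5.1]{Ta} proves the following.

\begin{theorem}\label{tang}
Under (H1) and (H2), equation \eqref{ric} has a unique solution such that $\Sigma$ is continuous, bounded and positive semidefinite and $\int_0^T|\Phi|^2ds$ has all moments. The value of the forward problem is $\ip{\Sigma(t)x}{x}$. For every $\hat X(0)\in\RR^n$, the closed-loop equation
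\[
d\hat X=-(A^\top+Q\Sigma)\hat X\,ds+(-C^\top\hat X+R\hat Z)\,dW,\qquad \hat Z=(I+\Sigma R)^{-1}\Psi\hat X,
\]
has a solution with $\hat X\in L^{2,c}_\FF$ and $\hat Z\in L^2_\FF$.
\end{theorem}

Comparison with the zero control gives $|\Sigma|\le K$. Taking the trace and the expectation in \eqref{ric} then gives $\E\int_0^T|\Phi|^2ds\le K$. We will also use that, for positive semidefinite matrices $S$ and $P$,
\begin{equation}\label{inv}
|(I+SP)^{-1}|=\big|I-S^{1/2}(I+S^{1/2}PS^{1/2})^{-1}S^{1/2}P\big|\le1+|S||P| .
\end{equation}

\begin{lemma}\label{lem:causal}
Assume (H1) and (H2). If $\xi=0$ and $f,\lambda$ vanish on $[t,T]$, then the solution of \eqref{aux} satisfies $Y+\Sigma X=0$ on $[t,T]$.
\end{lemma}

\begin{proof}
Put $\hat Y=-\Sigma\hat X$ and $\hat u=N^{-1}B^\top\hat X$. By \eqref{ric}, the hatted processes satisfy the two differential equations in \eqref{aux} with $f=\lambda=0$. Hence
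$\ip{\hat X}{Y}-\ip X{\hat Y}=\ip{\hat X}{Y+\Sigma X}$
is a martingale on $[t,T]$. It vanishes at $T$, so it vanishes throughout. The fundamental matrix of the closed-loop equation is invertible, because its determinant is a stochastic exponential. Letting $\hat X(0)$ run through a basis completes the proof.
\end{proof}

\section{Main results}\label{sec3}

Put $\bar D=(\bar A,\bar C,\bar B)$ and $\cW=\diag(\E\bar Q,\E\bar R,\E\bar N)$. Let $q=(\eta,\lambda)\in\LL^2\times\LL^2$, with $\eta=(\alpha,\beta,\gamma)$. The optimality system of the auxiliary problem at $q$ is \eqref{aux} with $f=\bar D\eta$; see \cite[Lemma 3.4]{XXY}. Denote its solution by $X^q$ and $\Theta^q=(Y^q,Z^q,u^q)$, and define
\begin{equation}\label{res}
\cR(q)=\big(\cW\eta-\lambda-\E[\bar D^\top X^q],\ \ \E\Theta^q-\eta\big).
\end{equation}
The second component vanishes exactly when the multiplier equation of \cite{XXY} holds. We will solve for $\eta$ and $\lambda$ together, so we do not need that equation to be solvable for each fixed $\eta$.

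The map $\cR$ is affine. Write $\cR(q)=\cH q+\cR(0)$, and introduce the multiplication operator
\[
\cH_0=\begin{pmatrix}\cW&-I\\-I&-\cS\end{pmatrix},\qquad
\cS=\diag\big(0,\ \E[(I+\Sigma R)^{-1}\Sigma],\ \E[N^{-1}]\big).
\]
In the class $\cC_2$, two components of $\cR$ are $-\lambda_2$ and $\E Z^q-\beta$, and $\beta$ occurs nowhere else. In Theorems \ref{th:struct} and \ref{th:upper} with $\nu=2$, we therefore set $\beta=\lambda_2=0$ and delete these two components from $\cR$, $\cH$ and $\cH_0$.

\begin{theorem}\label{th:struct}
Let $\nu\in\{1,2\}$. For every problem in $\cC_\nu$ the following hold.
\begin{itemize}
\item[(i)] $\cH$ and $\cH_0$ are invertible, with inverses of norm at most $K$. The unique zero $q^*$ of $\cR$ satisfies $u^{q^*}=u^*$, and $J(u^q)-J^*\le K\|\cR(q)\|^2$ for all $q$.
\item[(ii)] $\cH-\cH_0$ is compact, and $s_j(\cH-\cH_0)\le Kj^{-\nu/2}$ for all $j\ge1$.
\end{itemize}
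\end{theorem}

We now make Problem (C) precise. The \emph{free information} about a problem consists of $G$ and, for each time $s$, the joint law of the values at $s$ of all the coefficients and of $\Sigma$. A \emph{call} at $q$ solves the auxiliary problem and returns $\cR(q)$, or equivalently the functions $\E\Theta^q$ and $\E[\bar D^\top X^q]$.

A \emph{method with $k$ calls} chooses $k$ points one after another and then outputs a point $\hat q$. Each choice is a measurable function of the free information, the earlier answers and an independent random seed. The \emph{error} is $J(u^{\hat q})-J^*$. Let $k_\nu(\varepsilon)$ be the least $k\ge1$ for which some method has error at most $\varepsilon$, with probability at least $1/2$, on every problem in $\cC_\nu$.

\begin{remark}\rm
If the coefficients are deterministic, the free information determines $\cH$, and one call gives $q^*=-\cH^{-1}\cR(0)$. In general the model counts exact calls and does not charge for solving \eqref{ric} once. Our lower bounds do not apply to algorithms that inspect the coefficients in other ways, for instance through their two-time covariances.
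\end{remark}

\noindent\textbf{Step 1: The upper bound.}
Call at $0$ and put $p_0=-\cR(0)$. For $j=0,\dots,k-2$, call at $q_j=\cH_0^{-1}p_j$ and put
\[
p_{j+1}=\cR(q_j)-\cR(0)-p_j .
\]
Output the minimizer $\hat q$ of $\|\cR\|$ on the span of $q_0,\dots,q_{k-2}$. This is a finite least squares problem whose data are known. The control $u^{\hat q}$ is an affine combination of the $k$ controls already computed.

\begin{theorem}\label{th:upper}
Let $\nu\in\{1,2\}$ and $k\ge1$. On every problem in $\cC_\nu$, this deterministic method with $k$ calls has error at most $(K/k)^{\nu k}$.
\end{theorem}

\noindent\textbf{Step 2: The lower bound.}
Let $M$ be a $d\times d$ matrix with $|M|\le1/2$, let $0<\theta\le1$, and let $e$ be the first coordinate vector of $\RR^d$. Define $(x^*,y^*)\in\RR^d\times\RR^d$ by
\begin{equation}\label{mat}
H\binom{x^*}{y^*}=b,\qquad
H=\begin{pmatrix}I&\theta M^\top\\ \theta M&(-1)^\nu I\end{pmatrix},\qquad b=\binom0e .
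\end{equation}

\textbf{Problem (M).} Approximate $x^*$ when $M$ is accessible only through \emph{products} $(v,w)\mapsto(Mv,M^\top w)$.
\medskip

To place this inside Problem (MF-BSLQ), take $0<\rho\le\min(1,T^{-1/2})$ and $0<h\le T/(6d)$, and put $a=\rho\sqrt h\le1$. Choose disjoint intervals $\Delta_1,\dots,\Delta_{2d}$ of length $h$. The first $\nu d$ of them lie in $[2T/3,T]$, and any others lie in $[0,T/3]$. Let $g_1,\dots,g_{2d}$ be any measurable functions with $|g_l|=h^{-1/2}\mathbf 1_{\Delta_l}$.

\begin{lemma}\label{lem:embed}
There are $\theta\in[a^\nu/2,1]$ and $\kappa\in\RR$, depending only on $\nu$ and $a$, such that each choice of $M$ and $(g_l)$ gives a problem in $\cC_\nu$ with these properties.
\begin{itemize}
\item[(i)] The only random coefficient is $\bar B$, and $|\bar B|\le\rho$. The free information does not depend on $M$ or on the signs of the $g_l$.
\item[(ii)] The answer to a call at $q$ is determined by $q$, the $g_l$ and one product. The vectors in that product depend only on $q$ and the $g_l$.
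\item[(iii)] $J(u^q)-J^*\ge\frac14|\hat x-x^*|^2$, where $\hat x_j=\kappa\ip{\lambda_3}{g_j}$ for $j\le d$. When $m>1$, the first coordinate of $\lambda_3$ is meant.
\end{itemize}
\end{lemma}

Let $\Gamma$ be a $d\times d$ matrix of independent standard Gaussian variables. Let $\mu_d$ be the law of $M=\Gamma/(6\sqrt d)$ conditioned on $|M|\le1/2$.

\begin{lemma}\label{lem:matrix}
Let $d\ge4(k+2)$ and let $M$ have law $\mu_d$. If a randomized algorithm computes $\hat x$ from $k$ adaptively chosen products, then with probability at least $1-d\exp(-d/4)$,
\[
|\hat x-x^*|\ge\tfrac45(\theta/37)^{k+2}.
\]
\end{lemma}

The main theorem shows that the rate in Theorem \ref{th:upper} is optimal.

\begin{theorem}\label{main}
Let $\nu\in\{1,2\}$.
\begin{itemize}
\item[(i)] For every $k\ge1$ and every method with $k$ calls, there is a problem in $\cC_\nu$ on which the error is at least $(c/k)^{\nu k}$ with probability at least $9/10$. Consequently
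\[
k_\nu(\varepsilon)=\Big(\frac1\nu+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0 .
\]
\item[(ii)] There is a randomly drawn problem in $\cC_\nu$ with the following property. For every sequence of methods, the $k$th having $k$ calls and error $\mathrm{err}_k$, almost surely
\[
\liminf_{k\to\infty}\frac{\log\mathrm{err}_k}{k\log k}\ge-\nu .
\]
\item[(iii)] Suppose that a deterministic method works in $k\ge1$ rounds and makes any finite number of simultaneous calls in each round. Then its error is at least $(c/k)^{\nu k}$ on some problem in $\cC_\nu$.
\end{itemize}
In all three parts $\bar B$ is the only random coefficient. One may require $|\bar B|\le\rho$ for any given $\rho>0$, in which case $c$ also depends on $\rho$.
\end{theorem}

\section{The proofs of Theorems \ref{th:struct} and \ref{th:upper}}\label{sec4}

\noindent\textit{Proof of Theorem \ref{th:struct}(i).}
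The equation $\cR(q)=(r_1,r_2)$ says that
\[
\eta=\E\Theta-r_2,\qquad\lambda=\cW\,\E\Theta-\E[\bar D^\top X]-(r_1+\cW r_2).
\]
Substitute this into \eqref{aux}. The result is the optimality system of Problem (MF-BSLQ) with $-\bar Dr_2$ added to the drift and $-2\ip{r_1+\cW r_2}{\E\Theta}$ added to the cost. The calculation is the one in Lemma \ref{lem:aux}; for $r_1=r_2=0$ it is \cite[Theorem 3.1]{XXY}.

The mean-field state and adjoint equations are well posed with the usual $L^2$ estimates \cite[Theorems 3.1 and 3.2]{XX}, and the quadratic part of the cost is at least $\delta\|u\|^2$. So there is exactly one solution $q$, and $\|q\|\le K(\|\xi\|+\|r_1\|+\|r_2\|)$. This proves $\|\cH^{-1}\|\le K$ and $u^{q^*}=u^*$. For $\nu=2$, solutions of the reduced equation correspond to solutions of the full equation in which the two deleted components are zero, by setting $\beta=\E Z$. The same conclusions follow.

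Since $J$ is quadratic and stationary at $u^*$, Lemma \ref{lem:aux} gives
\[
J(u^q)-J^*\le K\|u^q-u^{q^*}\|^2\le K\|q-q^*\|^2\le K\|\cR(q)\|^2 .
\]
Finally, $\cS$ and $\cW$ are bounded and positive semidefinite. Inverting $\cH_0$ reduces to inverting $I+\cS\cW$, so \eqref{inv} gives $\|\cH_0^{-1}\|\le K$. \qed

\medskip
For part (ii), put $\cK=\cH-\cH_0$. In terms of the solution of \eqref{aux} with $\xi=0$ and $f=\bar D\eta$,
\begin{equation}\label{K}
\cK q=\Big(-\E[\bar D^\top X],\ \ \E Y,\ \ \E Z+\E[(I+\Sigma R)^{-1}\Sigma]\lambda_2,\ \ \E[N^{-1}B^\top X]\Big).
\end{equation}
The symmetry of \eqref{recip} shows that $\cH$, and hence $\cK$, is self-adjoint.

\medskip
\noindent\textit{Proof of Theorem \ref{th:struct}(ii) for $\nu=1$.}
It suffices to show $\|\cK\|_{\rm HS}\le K$. Every entry of \eqref{K} except the third is bounded by $K\|q\|$ at each time, so \eqref{HS} applies to it. By self-adjointness, the only block left is the one from $\lambda_2$ to the third entry. Call it $\cK_Z$. It is self-adjoint.

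Let $\lambda_2$ be the only nonzero datum. Write $d(Y+\Sigma X)=\psi\,ds+\chi\,dW$ and $\phi=1+|\Phi|$. It\^o's formula gives
\begin{align}
\chi&=(I+\Sigma R)Z+\Sigma\lambda_2-\Psi X,\label{chi}\\
|\psi|&\le K\phi^2(|X|+|Y|)+K\phi\,(|Z|+|\lambda_2|).\label{psi}
\end{align}
By \eqref{chi}, $\cK_Z=F+U$, where
\[
F\lambda_2=\E[(I+\Sigma R)^{-1}\Psi X],\qquad U\lambda_2=\E[(I+\Sigma R)^{-1}\chi].
\]
The Cauchy--Schwarz inequality and \eqref{HS} give $\|F\|_{\rm HS}^2\le K\E\int_0^T\phi^2ds\le K$.

Suppose that $\lambda_2$ is supported in $\Delta=[t',t]$. By Lemma \ref{lem:causal}, $Y+\Sigma X$ vanishes on $[t,T]$, and so does $U\lambda_2$. By \eqref{chi} and H\"older's inequality, $(\int_0^T|\chi|^2ds)^{1/2}\in L^{3/2}(\Omega)$. Thus $\int\chi\,dW$ is a martingale, and
\[
\int_\Delta\chi\,dW=\E\Big[\int_\Delta\psi\,ds\,\Big|\,\cF_{t'}\Big]-\int_\Delta\psi\,ds .
\]
Put $\phi_\Delta=(\int_\Delta\phi^2ds)^{1/2}$. We apply in turn Minkowski's inequality, the Burkholder--Davis--Gundy and Doob inequalities, and H\"older's inequality with \eqref{psi}:
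\begin{align*}
\|\mathbf 1_\Delta U\lambda_2\|&\le K\E\Big(\int_\Delta|\chi|^2ds\Big)^{1/2}
\le K\Big\|\int_\Delta|\psi|\,ds\Big\|_{L^{3/2}(\Omega)}\\
&\le K\|\phi_\Delta+\phi_\Delta^2\|_{L^6(\Omega)}\,\|\lambda_2\| .
\end{align*}
By dominated convergence, the $L^6$ norm tends to zero with the length of $\Delta$, uniformly in its position.

Now partition $[0,T]$ into intervals and view the operators as block matrices. Let $U_0$ be the block diagonal part of $U$. We have shown that the blocks of $U$ below the diagonal vanish, and that $\|U_0\|\to0$ with the mesh. On and below the diagonal, the blocks of $\cK_Z-U_0$ are those of $F$. Above the diagonal they are the adjoints of the blocks below it. Hence $\|\cK_Z-U_0\|_{\rm HS}^2\le2\|F\|_{\rm HS}^2$. Letting the mesh tend to zero and using Fatou's lemma gives $\|\cK_Z\|_{\rm HS}\le K$. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{th:struct}(ii) for $\nu=2$.}
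Here $\beta=\lambda_2=0$ and the third entry of \eqref{K} is deleted. Since $s_{i+j-1}(\cA+\cA')\le s_i(\cA)+s_j(\cA')$, we may treat the remaining entries separately.

Let $\cV g(s)=\int_s^Tg(r)\,dr$. On scalar functions its singular values are $2T/((2j-1)\pi)$, so on $\RR^n$-valued functions $s_j(\cV)\le K/j$. This settles the entry
\[
\E Y=-\cV\,\E[AY+Bu+CZ+\bar D\eta].
\]
The other entries have the form $\E[\Lambda X]$ with $\Lambda$ bounded and adapted. The forward equation gives
\begin{equation}\label{split}
\E[\Lambda(s)X(s)]=\E\Big[\Lambda(s)\Big(X(T)+\int_s^T(A^\top X-QY)\,dr\Big)\Big]-\E[\Lambda(s)]\,\cV\lambda_1(s).
\end{equation}
The last term again factors through $\cV$. The first term is $\cA_2\cA_1q$, where
\[
\cA_1q=(X(T),-X,Y)\in L^2(\Omega,\cF_T)\times L^2_\FF\times L^2_\FF ,
\]
and $\|\cA_2\|_{\rm HS}\le K$ by \eqref{HS}.

To find the adjoint of $\cA_1$, solve \eqref{aux} with data $\xi'$, $f'$ and $\lambda'=(\lambda_1',0,0)$. The symmetry of \eqref{recip} yields
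\[
\cA_1^*(\xi',f',\lambda_1')=\big(-\E[\bar A^\top X'],\ -\E[\bar B^\top X'],\ \E Y',\ \E[N^{-1}B^\top X']\big).
\]
No term $\E Z'$ appears, because $\lambda_2=0$. Thus \eqref{HS} gives $\|\cA_1\|_{\rm HS}\le K$. The product $\cA_2\cA_1$ has trace norm at most $K$, and therefore $s_j(\cA_2\cA_1)\le K/j$. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{th:upper}.}
Put $\ell=k-1$ and $\cT=\cH\cH_0^{-1}$. Then $\cT p_j=p_j+p_{j+1}$ and $p_{j+1}=\cK\cH^{-1}\cT p_j$. The number $\|\cR(\hat q)\|$ is the distance from $p_0$ to the span of $\cT p_0,\dots,\cT p_{\ell-1}$.

If $p_0,\dots,p_{\ell-1}$ are linearly dependent, their span is invariant under the injective operator $\cT$, and the distance is zero. Otherwise it is a ratio of volumes:
\[
\|\cR(\hat q)\|=\frac{\|p_0\wedge\cT p_0\wedge\dots\wedge\cT p_{\ell-1}\|}{\|\cT p_0\wedge\dots\wedge\cT p_{\ell-1}\|}
=\frac{\|p_0\wedge p_1\wedge\dots\wedge p_\ell\|}{\|\cT p_0\wedge\dots\wedge\cT p_{\ell-1}\|}
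\le\|p_0\|\prod_{j=1}^{\ell}s_j(\cK\cH^{-1}).
\]
The last step uses that the norm of the $\ell$th exterior power of a compact operator is the product of its first $\ell$ singular values. Since $\|p_0\|\le K$, Theorem \ref{th:struct} bounds the error by $K^k((k-1)!)^{-\nu}$. After enlarging $K$, this is at most $(K/k)^{\nu k}$. \qed

\section{Analysis of Problem (M)}\label{sec5}

\noindent\textit{Proof of Lemma \ref{lem:embed}.}
We take $n=m=1$. In higher dimensions one uses the first coordinates, with $N$ and $R$ equal to the identity. The other coordinates add a nonnegative cost, which vanishes at the optimum, and their answers do not involve $M$ or the $g_l$.

Fix an interval $\Delta_0\subset[T/3,2T/3]$. Let $\zeta_0,\dots,\zeta_{\nu d}$ be the normalized increments of $W$ over disjoint subintervals of $\Delta_0$, and put
\[
\mathsf w'=\sgn(\zeta_0)\,(\zeta_1,\dots,\zeta_{\nu d}).
\]
This is a standard Gaussian vector. It is unchanged when all increments of $W$ on $\Delta_0$ change sign.

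Below we define a centered $\xi$ with $\E\xi^2=1$, and symmetric $\cF_{2T/3}$-measurable signs $\sigma_1,\dots,\sigma_{\nu d}$. Set
\[
N=R=1,\qquad\bar R=2-\nu,\qquad\bar B(s)=a\sum_{l\le\nu d}g_l(s)\sigma_l,
\]
and let all other coefficients vanish. Then $\Sigma=0$. On the first $\nu d$ intervals $\bar B(s)$ is uniform on $\{-\rho,\rho\}$, and elsewhere it is zero. This proves (i).

For $\gamma\in L^2(0,T)$ put $v_l=\ip\gamma{g_l}$, $l\le\nu d$, and $\Xi=\xi-a\sum_lv_l\sigma_l$. The auxiliary problem has $u=-\lambda_3$, $\E Y=0$, $\int_0^TZ\,dW=\Xi$, and
\[
X(s)=\int_0^s\lambda_1\,dr+\int_0^s(Z+\lambda_2)\,dW .
\]
The remaining parts of the answer are therefore given by
\begin{equation}\label{answer}
\begin{aligned}
\ip{\E Z}{g}&=\E\Big[\Xi\int_0^Tg\,dW\Big]\qquad\text{for }g\in L^2(0,T),\\
\E[\bar BX]&=a\sum_{l\le\nu d}\E\Big[\sigma_l\Big(\Xi+\int_0^T\lambda_2\,dW\Big)\Big]g_l .
\end{aligned}
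\end{equation}
For an arbitrary control $u$, with $\gamma=\E u$, the cost is
\begin{equation}\label{Jv}
J(u)=\big(\|u\|^2-|v|^2\big)+\mathsf j(v),\qquad \mathsf j(v)=|v|^2+\E\,\Xi^2+\bar R\,\|\E Z\|^2 .
\end{equation}
The first term is nonnegative and vanishes for $u=\sum v_lg_l$. So $J^*=\min\mathsf j$, and $J(u)-J^*\ge|v-v^*|^2$, where $v^*$ minimizes $\mathsf j$. For (iii) it is enough to show that $x^*=-\kappa(v_1^*,\dots,v_d^*)$ with $|\kappa|\le2$.

\smallskip
\emph{The case $\nu=1$.} Put $\mathsf w_i=\int_0^Tg_{d+i}\,dW$ for $i\le d$, and
\[
\mathsf z=M^\top\mathsf w+(I-M^\top M)^{1/2}\mathsf w',\qquad\sigma_j=\sgn\mathsf z_j,\qquad\xi=\mathsf w_1 .
\]
The vector $\mathsf z$ is standard Gaussian, so the $\sigma_j$ are independent. Gaussian regression gives $\E[\mathsf w_i\sigma_j]=\sqrt{2/\pi}\,M_{ij}$.

Let $g$ be orthogonal to $g_{d+1},\dots,g_{2d}$. Then $\int g\,dW$ is orthogonal to every square integrable function of $(\mathsf w,\mathsf w')$. Indeed, the integral over the complement of $\Delta_0$ is centered and independent of $(\mathsf w,\mathsf w')$, and the integral over $\Delta_0$ is odd under the change of sign described above.

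With $a'=a\sqrt{2/\pi}$ and $w_i=\ip{\lambda_2}{g_{d+i}}$, formulas \eqref{answer} become
\begin{equation}\label{ans1}
\E Z=\sum_{i\le d}(e-a'Mv)_i\,g_{d+i},\qquad
\E[\bar BX]=\sum_{j\le d}\big(a'M^\top(e+w)-a^2v\big)_j\,g_j .
\end{equation}
These use one product, at $(v,e+w)$, which proves (ii). Moreover,
\begin{align*}
\mathsf j(v)&=|v|^2+\big(1-2a'\ip e{Mv}+a^2|v|^2\big)+|e-a'Mv|^2\\
&=4|x|^2+4|e-\theta Mx|^2-2,
\end{align*}
where $x=\frac12\sqrt{1+a^2}\,v$ and $\theta=a'/\sqrt{1+a^2}\in[a/2,1]$. The minimizing $x$, together with $y=\theta Mx-e$, solves \eqref{mat}. This proves (iii) with $\kappa=-\frac12\sqrt{1+a^2}$.

\smallskip
\emph{The case $\nu=2$.} Let
\[
\tilde M=\begin{pmatrix}0&M^\top\\M&0\end{pmatrix},\qquad S_{ij}=\sin\big(\tfrac\pi2\tilde M_{ij}\big).
\]
The operator norm is submultiplicative for entrywise products. The sine series therefore gives $|S|\le\sinh(\pi/4)<1$, so $I+S$ is a correlation matrix. Put
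\[
\mathsf z=(I+S)^{1/2}\mathsf w',\qquad\sigma_l=\sgn\mathsf z_l,\qquad\xi=\sigma_{d+1}.
\]
The signs of two jointly Gaussian standard variables with correlation $r$ have correlation $\frac2\pi\arcsin r$. Hence the covariance matrix of $(\sigma_l)$ is $I+\tilde M$. By the argument used for $\nu=1$, each $\sigma_l$ is orthogonal to all integrals $\int g\,dW$ with $g$ deterministic.

With $p=b-av$ we have $\Xi=\sum_lp_l\sigma_l$, and \eqref{answer} becomes
\begin{equation}\label{ans2}
\E Z=0,\qquad\E[\bar BX]=a\sum_{l\le2d}\big((I+\tilde M)p\big)_l\,g_l .
\end{equation}
This uses one product, at $p$, which proves (ii). Here $\mathsf j(v)=|v|^2+\ip{(I+\tilde M)p}{p}$, and at the minimum
\[
\big((1+a^2)I+a^2\tilde M\big)p=b .
\]
So $(1+a^2)p$ solves \eqref{mat} with $\theta=a^2/(1+a^2)\in[a^2/2,1]$. This proves (iii) with $\kappa=a(1+a^2)$. \qed

\medskip
\noindent\textit{Proof of Lemma \ref{lem:matrix}.}
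We work first with the unconditioned matrix $M=\Gamma/(6\sqrt d)$, extending the algorithm arbitrarily to all matrices.

Append two products. The first, at $v=\hat x$, gives $\hat y=(-1)^\nu(e-\theta M\hat x)$. The second is taken at $w=\hat y$. There are now $\ell=k+2$ products. By Gram--Schmidt, we may assume that they are taken at $(v_t,w_t)$, $t\le\ell$, where $(v_t)$ and $(w_t)$ are orthonormal sequences. When a requested vector lies in the span of the earlier ones, we add an arbitrary new direction.

Let $V_t$ and $V_t'$ be the spans of the first $t$ vectors of the two sequences, and put
\[
r_t=\min\{|Hz-b|:\ z\in V_t\times V_t'\},\qquad r_0=1 .
\]
We have $(\hat x,\hat y)\in V_\ell\times V_\ell'$, and this vector satisfies the second row of \eqref{mat}. So, when $|M|\le1/2$,
\begin{equation}\label{last}
r_\ell\le\big|\big(I-(-1)^\nu\theta^2M^\top M\big)(\hat x-x^*)\big|\le\tfrac54|\hat x-x^*| .
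\end{equation}

Let $P_t$ and $P_t'$ be the orthogonal projections onto
\[
(V_t+M^\top V'_{t-1})^\perp\qquad\text{and}\qquad(V_t'+MV_{t-1}+\RR e)^\perp .
\]
Both have rank at least $d-2\ell\ge d/2$. Both are determined by the seed and the first $t-1$ answers. Given this information, the compression of $\Gamma$ to a map $V_{t-1}^\perp\to(V'_{t-1})^\perp$ is a standard Gaussian matrix. This follows by induction: each answer reveals one row and one column of the current compression, in bases determined by the past, and the other entries are independent of them.

It follows that $P_t\Gamma^\top w_t$ and $P_t'\Gamma v_t$ are, conditionally, standard Gaussian vectors in the ranges of the projections. The Chernoff bound for a chi-square variable with $p$ degrees of freedom gives
\[
\mathbb P(\chi_p^2\le p/8)\le(\exp(7/8)/8)^{p/2}\le\exp(-p/2).
\]
Also $\mathbb P(|\Gamma|>3\sqrt d)\le\exp(-d/2)$ by \cite[Theorem II.13]{DS}. Hence, outside an event of probability at most $2\ell\exp(-d/4)+\exp(-d/2)\le d\exp(-d/4)$,
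\begin{equation}\label{good}
|M|\le\tfrac12,\qquad|P_tM^\top w_t|\ge\tfrac1{24},\qquad|P_t'Mv_t|\ge\tfrac1{24}\qquad\text{for all }t\le\ell .
\end{equation}

Assume \eqref{good}. Write a minimizer for $r_t$ as $z'+z''$, where $z'\in V_{t-1}\times V'_{t-1}$ and $z''=(c_1v_t,c_2w_t)$. The projection $P_t\oplus P_t'$ annihilates $b$, $Hz'$ and $V_t\times V_t'$. Applying it to $H(z'+z'')-b$ gives
\[
r_t\ge\theta\,\big|(c_2P_tM^\top w_t,\ c_1P_t'Mv_t)\big|\ge\frac{\theta}{24}|z''| .
\]
Since $|H|\le3/2$, we obtain
\[
r_{t-1}\le|Hz'-b|\le r_t+\tfrac32|z''|\le\frac{37}{\theta}\,r_t .
\]
Thus $r_\ell\ge(\theta/37)^\ell$, and \eqref{last} gives the required inequality. The event \eqref{good} is contained in $\{|M|\le1/2\}$, so conditioning on the latter can only increase its probability. \qed

\section{The proof of Theorem \ref{main}}\label{sec6}

Fix any $0<\rho\le\min(1,T^{-1/2})$.

\medskip
\noindent\textit{Proof of (i).}
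Take $d=8(k+2)$, $h=T/(6d)$ and $g_l=h^{-1/2}\mathbf 1_{\Delta_l}$, and draw $M$ from $\mu_d$. By Lemma \ref{lem:embed}, a method with $k$ calls gives an algorithm for Problem (M) with $k$ products. By Lemma \ref{lem:matrix}, its error is at least
\begin{equation}\label{gap}
\frac4{25}\Big(\frac{\theta}{37}\Big)^{2k+4}\ge\frac17\Big(\frac{a^\nu}{74}\Big)^{2k+4}
\end{equation}
with probability at least $1-d\exp(-d/4)$. This probability exceeds $9/10$, because $d\ge24$. Since $a^2=\rho^2T/(48(k+2))$, the right side of \eqref{gap} is at least $(c/k)^{\nu k}$. By Fubini's theorem, some fixed $M$ gives this error with probability at least $9/10$.

Together with Theorem \ref{th:upper}, this shows that $k=k_\nu(\varepsilon)$ satisfies
\[
(c/k)^{\nu k}\le\varepsilon<\big(K/(k-1)\big)^{\nu(k-1)}
\]
for small $\varepsilon$. Hence $k\to\infty$ and $\nu k\log k=\log(1/\varepsilon)+O(k)$, which gives the asymptotic formula. \qed

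\medskip
\noindent\textit{Proof of (ii).}
For each $i\ge1$, carry out the construction of Lemma \ref{lem:embed} with $d_i=2^i$, $h_i=T/(12\,i^2d_i)$ and nonnegative functions $g_l$. Use independent matrices $M_i$ of law $\mu_{d_i}$. Since $\sum_i2d_ih_i<T/3$, all the intervals, including the copies of $\Delta_0$, can be taken disjoint. Put
\[
\bar B=\sum_i\bar B^{(i)},\qquad\xi=\sum_i2^{-i}\xi^{(i)} .
\]
This problem lies in $\cC_\nu$ and has $|\bar B|\le\rho$. Its free information does not depend on the $M_i$.

For fixed matrices, the random variables of different blocks are centered and independent, and their contributions to $\E Z$ have disjoint supports. So the answers \eqref{answer} and the function $\mathsf j$ in \eqref{Jv} split into sums over the blocks. By linearity, block $i$ contributes to \eqref{answer} at $q$ its own answer at $2^iq$, multiplied by $2^{-i}$. The error is at least $4^{-i}\cdot\frac14|\hat x-x^*|^2$, where $\hat x$ is formed in block $i$ from $2^i\hat q$.

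Given $k$, let $i$ be least with $d_i\ge8(k+2)$. Treat the matrices of the other blocks as part of the random seed. Lemma \ref{lem:matrix} gives
\[
\mathrm{err}_k\ge\frac{4^{-i}}7\Big(\frac{(\rho^2h_i)^{\nu/2}}{74}\Big)^{2k+4}
\]
except with probability $d_i\exp(-d_i/4)$. These probabilities are summable in $k$. Since $h_i$ is of order $1/(k\log^2k)$, the logarithm of the right side is $-\nu k\log k+O(k\log\log k)$. The Borel--Cantelli lemma completes the proof. \qed

\medskip
\noindent\textit{Proof of (iii).}
This time we fix the matrix and choose the functions $g_l$ against the method. Take $d$ with $k+2\le2d\le k+3$, and $h=T/(6d)$. Let $M_{ii}=M_{i+1,i}=1/4$, with all other entries zero. List the coordinates in the order
\[
(\pi_1,\dots,\pi_{2d})=(d+1,\ 1,\ d+2,\ 2,\ \dots,\ 2d,\ d).
\]
In this order $H$ is tridiagonal with off-diagonal entries $\theta/4$, and $b$ is the first coordinate vector. By Cramer's rule and $|\det H|\le(3/2)^{2d}$,
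\begin{equation}\label{corner}
|x_d^*|=\frac{(\theta/4)^{2d-1}}{|\det H|}\ge(\theta/6)^{2d}.
\end{equation}

Formulas \eqref{ans1} and \eqref{ans2} show the following for $t\ge1$. If the components $\gamma$ and $\lambda_2$ of a call are orthogonal to $g_{\pi_l}$ for all $l>t$, then the answer involves only $g_{\pi_1},\dots,g_{\pi_{t+1}}$. We also use the Hobby--Rice theorem \cite{HR}: for finitely many integrable functions on an interval, there is a function with values $\pm1$ orthogonal to all of them.

Choose $g_{\pi_1}$ arbitrarily. Once the calls of round $t$ are announced, choose $g_{\pi_{t+1}}$ orthogonal to the components $\gamma$ and $\lambda_2$ of all calls so far. All later functions will be orthogonal to these components too, so the answers of round $t$ are now determined. After round $k$, choose the remaining functions orthogonal to these components of all calls.

Since $2d\ge k+2$, the function $g_{\pi_{2d}}=g_d$ occurs in no answer. Replacing it by $-g_d$ changes neither the free information nor the answers, so the output is the same. This replacement changes the sign of $\hat x_d$ and leaves $x^*$ unchanged. For one of the two problems we therefore have $|\hat x_d-x_d^*|\ge|x_d^*|$. By Lemma \ref{lem:embed}(iii) and \eqref{corner}, the error on that problem is at least
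\[
\tfrac14(\theta/6)^{2k+6}\ge\tfrac14(a^\nu/12)^{2k+6}\ge(c/k)^{\nu k},
\]
because $a^2\ge\rho^2T/(3(k+3))$. \qed

\end{document}
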